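# A sharp smoothness threshold for the generic dimension of efficient sets and associated subdifferentials in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** After almost every linear perturbation, a smooth problem with $n$ objectives has an efficient set of dimension at most $n-1$. For $n=1$ this requires no regularity. We prove that for $m\ge n\ge 2$ it fails when the derivative is only Hölder continuous. For each $\alpha\in[0,1)$ and each closed, convex, pointed and solid ordering cone, we construct $f:\mathbb R^m\to\mathbb R^n$, locally of class $C^{1,\alpha}$, whose proper efficient set has Hausdorff dimension greater than $n-1$ after *every* perturbation with bounded Lipschitz derivative. For two $C^1$ objectives the dimension is at least $5/4$ if $m=2$, and at least $4/3$ if $m\ge3$. Examples that resist all small perturbations of this kind exist arbitrarily $C^{1,\alpha}$-close to any $C^2$ problem in which some strictly positive weighted sum grows at least linearly. Together with an elementary upper bound, this shows that $C^{1,1}$ is the exact threshold in the Hölder scale. The same threshold governs the dimension of the graph of the vector subdifferential.

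**Keywords** Multiobjective optimization · Efficient set · Linear perturbation · Hausdorff dimension · Vector subdifferential

**Mathematics Subject Classification** 90C29 · 90C31 · 49J52 · 28A78

## 1 Introduction

The study of efficient sets of generic multiobjective problems goes back to Smale [17]. Its guiding principle is that a generic problem with $n$ objectives has at most an $(n-1)$-dimensional family of solutions. Structure theorems for sufficiently smooth mappings were obtained by de Melo [14] and Wan [18]; see also [11]. Hamada et al. [6] considered strongly convex $C^2$ problems in $m\ge\max\{n,2n-3\}$ variables, and proved that almost every linear perturbation has an efficient set diffeomorphic to the $(n-1)$-simplex (see also [10]). The same principle underlies continuation methods [8].

These results use at least two derivatives. The scalar case needs none: for any $f:\mathbb R^m\to\mathbb R$ and almost every $p$, the function $f-\langle p,\cdot\rangle$ has at most one minimizer. This follows by applying [16, Theorem 25.5] to the conjugate of $f$. Similarly, by Minty's theorem [15], the graph of the classical subdifferential of any function has dimension at most $m$.

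Huerga, Jiménez, Luc and Novo [9], extending [3], define subdifferentials of arbitrary vector mappings. A linear mapping $T$ is a subgradient of $f$ at $x$ when $x$ solves the problem with objective $f-T$ in an exact or quasi efficient sense. Thus, the size of their subdifferentials is determined by the size of the solution sets of linearly perturbed problems. This leads to a basic question. Does the $(n-1)$-dimensionality principle hold without second derivatives, as it does for $n=1$?

We show that it does not. Let $m\ge n\ge2$ and $0\le\alpha<1$, and put

$$s_*=n-1+(1-\alpha)\min\left\{\frac{n-1}{2n-1+\alpha},\ \frac{m-n+1}{2n}\right\}. \tag{1}$$

For a closed, convex, pointed and solid ordering cone, Theorem 2 provides a single mapping $f\in C^{1,\alpha}_{\rm loc}$ such that the proper efficient set of $f+g$ has Hausdorff dimension at least $s_*$ whenever $g$ has a bounded Lipschitz derivative. In particular, no linear perturbation restores the expected dimension. Theorem 3 finds the same behaviour, for small $g$ and any dimension below $s_*$, arbitrarily near every $C^2$ problem having a strictly positive weighted sum of at least linear growth. In the other direction, Theorem 1 bounds the dimension by $n-1+(1-\alpha)(m-n+1)$ for almost every linear perturbation, also when $\alpha=1$. Hence the principle holds exactly for $\alpha=1$, and for fixed $m,n$ the largest generic excess is comparable to $1-\alpha$. We do not determine its exact value.

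For one fixed problem, a large efficient set is easy to produce. The difficulty is persistence, and we know of no earlier example in which excess Hausdorff dimension persists on a set of linear perturbations of positive measure. In our construction, distant solutions with close objective values lie in long thin valleys. The valleys must point in a direction that depends on the perturbation, although $f$ is fixed in advance. We arrange that the position of a solution records, to high precision, one weighted sum of the rows of the perturbation. After $n$ consecutive scales with $n$ independent weights, all the rows are recorded, and the valleys at that position can be aligned.

Several ingredients are borrowed. Nested cells carrying a large critical set go back to Whitney [19]. Pieces adapted to ever narrower ranges of directions occur in Falconer's sets with prescribed projections [4]. Obtaining robustness from a covering condition that reproduces itself under rescaling is the idea behind blenders [2]. The final dimension count is the one used for the carpets of Bedford [1] and McMullen [13].

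Section 2 fixes the notation. Section 3 contains the construction, and Section 4 the theorems on efficient sets. Section 5 applies them to subdifferentials, and Section 6 gives the conclusions.

## 2 Preliminaries

Throughout, $m\ge n\ge2$ and $D\subset\mathbb R^n$ is a closed, convex, pointed and solid cone. Its strict polar

$$D^{s+}=\{\xi:\langle\xi,v\rangle>0\ \ \forall v\in D\setminus\{0\}\}$$

is nonempty. A convex cone $D'\ne\mathbb R^n$ with $D\setminus\{0\}\subset\operatorname{int}D'$ is called *dilating*.

Let $f:\mathbb R^m\to\mathbb R^n$ and $\bar x\in S\subset\mathbb R^m$. The point $\bar x$ is

(i) efficient if $f(S)-f(\bar x)$ does not meet $-D\setminus\{0\}$;

(ii) weak efficient if this set does not meet $-\operatorname{int}D$;

(iii) proper efficient in the sense of Henig [7] if it does not meet $-\operatorname{int}D'$ for some dilating cone $D'$.

The corresponding sets satisfy $\mathrm{He}(f,S)\subset\mathrm E(f,S)\subset\mathrm{WE}(f,S)$. We omit $S$ when $S=\mathbb R^m$. The intersection of two dilating cones is dilating, so (iii) can be checked separately on finitely many parts of $S$.

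The Euclidean norm is denoted by $\|\cdot\|$. The class $C^{1,\alpha}_{\rm loc}$ consists of the $C^1$ mappings with locally $\alpha$-Hölder derivative, so that $C^{1,0}_{\rm loc}=C^1$. We put

$$\|f\|_{1,\alpha}=\sup\|f\|+\sup\|f'\|+\sup_{x\ne x'}\frac{\|f'(x)-f'(x')\|}{\|x-x'\|^\alpha},\qquad [g]=\sup\|g'\|+\operatorname{Lip}(g').$$

Every $T\in\mathcal L(\mathbb R^m,\mathbb R^n)$ satisfies $[T]=\|T\|$.

We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. Two standard facts will be used.

- *Mass distribution principle* [5, Chapter 4]. If a Borel probability measure $\mu$ on a compact set $X$ satisfies $\mu(A)\le L(\operatorname{diam}A)^s$ for all closed sets $A$ of small diameter, then $\mathcal H^s(X)>0$.
- *Eilenberg's inequality* [12, Theorem 7.7]. If $\Gamma\subset\mathbb R^m\times\mathbb R^j$ and $0\le s\le m$, then the upper integral of $T\mapsto\mathcal H^s(\{x:(x,T)\in\Gamma\})$ is at most a constant times $\mathcal H^{j+s}(\Gamma)$.

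## 3 A model function

Put $k=n-1$ and $d=m-k\ge1$. Write $x=(t,z)\in\mathbb R^k\times\mathbb R^d$, and set

$$|x|=\max\{\|t\|_\infty,\|z\|\},\qquad B_r=\{x:|x|\le r\}.$$

The coordinates of $y\in\mathbb R^n$ are numbered $0,\dots,k$, the unit vectors are $e_0,\dots,e_k$, and $\hat y=(y_1,\dots,y_k)$. For an $n\times d$ matrix $P$ with rows $P_0,\dots,P_k$, let $|P|=\max_i\|P_i\|$. For $u\in\mathbb R$ define

$$F_P(u,x)=(u,t)-Pz\in\mathbb R^n,\qquad \sigma(y)=y_0+2\|\hat y\|_\infty .$$

The function $\sigma$ is a nonlinear scalarization functional of the kind used in [9, Section 4.2]. It is sublinear, increasing in $y_0$, and $3$-Lipschitz for $\|\cdot\|_\infty$.

**Proposition 1** *Let $0\le\alpha<1$ and $0<s<s_*$. There exist $c>0$ and a function $U:\mathbb R^m\to\mathbb R$ of class $C^{1,\alpha}$, supported in $B_4$, with the following property. Let $\mathbf P$ be a mapping from $B_7$ to the $n\times d$ matrices such that $|\mathbf P(x)|\le1$ and $|\mathbf P(x)-\mathbf P(x')|\le c|x-x'|$ for all $x,x'$. Then there is a compact set $X\subset B_4$ with $\mathcal H^s(X)>0$ such that every $\bar x\in X$ satisfies $U(\bar x)\le-1$ and*

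$$\sigma\big(F_{\mathbf P(\bar x)}(U(x)-U(\bar x),\,x-\bar x)\big)\ge c|x-\bar x|^2,\quad\forall x\in B_7. \tag{2}$$

The rest of this section is devoted to the proof.

### 3.1 One step of the construction

Put $K=600d$ and $\kappa=2^{-d-1}$. For each $o\in\{0,\frac12\}^d$ fix an axis-parallel closed cube $Z_o\subset[0,1]^k$ of side $\kappa$, in such a way that distinct cubes are at $\|\cdot\|_\infty$-distance at least $\kappa$.

**Definition 1** A *step* consists of an index $i\in\{0,\dots,k\}$ and positive numbers $\delta,\eta,\tau,\rho$ such that

$$\eta\le\tau\le\rho\le\delta/K,\qquad \eta\le\delta^2/K,\qquad \tau\le\delta^2/K\ \text{ if } i\ge1. \tag{3}$$

A *letter* of the step is a triple $\lambda=(o,a,b)$. Here $o\in\{0,\frac12\}^d$, $a\in\delta(o+\mathbb Z^d)$ with $\|a\|\le3$, and $b$ belongs to the grid of mesh $K\tau$ in $Z_o$ that starts at the lowest vertex of $Z_o$.

With the convention $b_0=t_0=0$, each letter defines an affine bijection of $\mathbb R\times\mathbb R^m=\mathbb R^n\times\mathbb R^d$ by

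$$\Phi_\lambda(u,t,z)=\big(\tfrac12\|a\|^2-b_i-20,\ b,\ a\big)+(\eta u,\tau t,\rho z)+\rho\langle a,z\rangle(e_i,0).$$

It has the form $\Phi_\lambda(u,x)=(\eta u+\ell_\lambda(x),\psi_\lambda(x))$, where $\ell_\lambda$ is an affine function and $\psi_\lambda$ is an affine bijection of $\mathbb R^m$. With $H=\operatorname{diag}(\eta,\tau,\dots,\tau)$, we also put

$$P^\lambda=\rho H^{-1}(P-e_ia^\top),\qquad \pi_0(P)=P_0,\qquad \pi_i(P)=P_0+P_i\quad(i\ge1).$$

**Lemma 1** *There is $\delta_0\in(0,1)$, depending only on $d$, such that every step with $\delta\le\delta_0$ has the following properties.*

*(a) The sets $\psi_\lambda(B_7)$ are pairwise disjoint subsets of $B_4$, and $-22\le\ell_\lambda\le-15$ on $B_7$.*

*(b) For all $P$, $\lambda$ and $Y,Y'\in\mathbb R\times\mathbb R^m$,*

$$\sigma\big(F_P(\Phi_\lambda Y'-\Phi_\lambda Y)\big)\ge\eta\,\sigma\big(F_{P^\lambda}(Y'-Y)\big).$$

*(c) Suppose that $\lambda=(o,a,b)$ and*

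$$|P|\le1,\qquad |P^\lambda|\le1,\qquad\|a-\pi_i(P)\|_\infty\le\delta/3. \tag{4}$$

*Then, for every letter $\lambda'\neq\lambda$ and all $Y,Y'\in[-23,0]\times B_7$,*

$$\sigma\big(F_P(\Phi_{\lambda'}Y'-\Phi_\lambda Y)\big)\ge\eta .$$

*Proof* (a) On $\psi_\lambda(B_7)$, the $t$-component is within $28\rho$ of $b$ and the $z$-component is within $7\rho$ of $a$. For small $\delta_0$ this gives the inclusion in $B_4$, and disjointness for letters with different $o$. It also gives disjointness for letters with the same $o$ and different $a$, because $\delta>14\rho$. If only $b$ differs, then

$$\psi_{\lambda'}(t,z)=\psi_\lambda\big(t+(b'-b)/\tau,\,z\big),$$

and $\|b'-b\|_\infty/\tau\ge K>14$. Finally, the constant term of $\ell_\lambda$ lies in $[-21,-15.5]$, and its linear part is bounded by $21\rho\le\frac12$ on $B_7$.

(b) We have $F_P(\Phi_\lambda Y'-\Phi_\lambda Y)=HF_{P^\lambda}(Y'-Y)$. Moreover, $\sigma(Hy)\ge\eta\sigma(y)$ because $\tau\ge\eta$.

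(c) Write $\pi=\pi_i(P)$ and $\lambda'=(o',a',b')$. Let $\varphi(y)=y_0$ if $i=0$, and $\varphi(y)=y_0+y_i$ otherwise. Then $\sigma(y)\ge\varphi(y)+\|\hat y\|_\infty$, and

$$\varphi\big(F_P\Phi_\lambda(u,t,z)\big)=\tfrac12\|a-\pi\|^2-\tfrac12\|\pi\|^2-20+\eta u+\tau t_i+\rho\langle a-\pi,z\rangle .$$

The same identity holds for $\lambda'$. Put

$$y=F_P(\Phi_{\lambda'}Y'-\Phi_\lambda Y),\qquad r=\|a-\pi\|\le\sqrt d\,\delta/3,\qquad r'=\|a'-\pi\|\le5.$$

By (3),

$$\varphi(y)\ge\tfrac12(r'^2-r^2)-7\delta(r+r')/K-37\delta^2/K. \tag{5}$$

Suppose first that $o'=o$ and $a'\ne a$. In each coordinate in which $a'$ differs from $a$, it is at distance at least $2\delta/3$ from $\pi$. Hence $\Delta:=r'^2-r^2\ge\delta^2/3$. It follows that $r^2\le d\Delta/3$ and $r'^2\le4d\Delta/3$, so $\delta(r+r')\le4\sqrt d\,\Delta$. Now (5) gives

$$\sigma(y)\ge\Big(\frac12-\frac{28\sqrt d+111}{K}\Big)\Delta\ge\frac{\Delta}{4}\ge\frac{\delta^2}{12}\ge\eta .$$

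Suppose next that $o'=o$, $a'=a$ and $b'\ne b$. Then

$$y=(b_i-b_i',\,b'-b)+HF_{P^\lambda}(Y'-Y).$$

The value of $\sigma$ at the first summand is at least $\|b'-b\|_\infty\ge K\tau$. The second summand has $\|\cdot\|_\infty$-norm at most $37\tau$. Thus $\sigma(y)\ge(K-111)\tau\ge\eta$.

Finally, if $o'\ne o$, then $\|\hat y\|_\infty\ge\kappa-\|a'-a\|-70\rho$. Together with (5), this yields

$$\sigma(y)\ge\tfrac12r'^2+\max\{\kappa-r',0\}-O(\delta)\ge\tfrac12\kappa^2-O(\delta),$$

with constants depending only on $d$. The right-hand side exceeds $\eta$ if $\delta_0$ is small. ∎

### 3.2 Proof of Proposition 1

*Choice of the steps.* Let $\varepsilon>0$ be small, with $\varepsilon\le\delta_0$ and $\sqrt d\,\varepsilon\le\frac12$. Define $\theta\in(0,1)$ by $\theta^{1-\alpha}=\frac12(\varepsilon^2/K)^{n\alpha}$. We repeat periodically the following $n$ steps, in the order $i=0,\dots,k$. All of them satisfy (3).

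| index | $\delta$ | $\eta$ | $\tau$ | $\rho$ |
|---|---|---|---|---|
| $i=0$ | $\theta\varepsilon$ | $\theta^2\varepsilon^2/K$ | $\theta\varepsilon^2/K$ | $\theta\varepsilon^2/K$ |
| $0<i<k$ | $\varepsilon$ | $\varepsilon^2/K$ | $\varepsilon^2/K$ | $\varepsilon^2/K$ |
| $i=k$ | $\varepsilon$ | $\varepsilon^2/K$ | $\varepsilon^2/K$ | $\varepsilon/(K\sqrt d)$ |

The products of the parameters over one period are

$$\bar\tau=\theta(\varepsilon^2/K)^n,\qquad\bar\rho=\frac{\bar\tau}{\sqrt d\,\varepsilon},\qquad\bar\eta=\theta\bar\tau=\tfrac12\bar\tau^{1+\alpha}. \tag{6}$$

Define $\gamma\in(0,1)$ by $\bar\rho=\bar\tau^\gamma$. Since $\bar\tau$ is a constant multiple of $\varepsilon^{2n/(1-\alpha)}$,

$$\gamma\to\gamma_0:=1-\frac{1-\alpha}{2n}\quad\text{as }\varepsilon\to0.$$

As $n\ge2$, we have $\gamma_0(1+\gamma_0)>2-\frac{3(1-\alpha)}{2n}>1+\alpha$. Hence, for small $\varepsilon$,

$$\bar\rho\le\tfrac12,\qquad\bar\rho^{\,2}\le\bar\rho^{\,1+\gamma}\le\bar\eta. \tag{7}$$

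A *word* is a finite sequence $w=\lambda_1\dots\lambda_l$, where $\lambda_j$ is a letter of the $j$-th step. We denote by $\eta_w,\tau_w,\rho_w$ the products of the parameters of its steps.

The grids of a given step are translates of one another, and we identify them. The components $b$ of the $n$ letters in one period then form an *address*. Let $N$ be the number of addresses, and let $W$ be the number of points of $13\bar\rho\,\mathbb Z^d$ in the closed Euclidean unit ball. Assign one of these points to each address, using each point at most $\lceil N/W\rceil$ times. Put $\nu=\lceil N/W\rceil/N$, and define $s_\varepsilon$ by

$$\bar\tau^{s_\varepsilon}=N^{-1}\nu^{1/\gamma-1}. \tag{8}$$

Up to factors bounded independently of $\varepsilon$, the numbers $N$, $W$ and $\nu$ equal $\bar\tau^{-k}$, $\bar\tau^{-d\gamma}$ and $\bar\tau^{\min\{k,d\gamma\}}$, respectively. Therefore

$$s_\varepsilon\to k+(1/\gamma_0-1)\min\{k,d\gamma_0\}=s_*.$$

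From now on $\varepsilon$ is fixed so that (7) holds and $s_\varepsilon>s$. Constants may depend on it.

*The function $U$.* If the length of $w$ is a positive multiple of $n$, let $\omega_w=(0,\omega)\in\mathbb R^k\times\mathbb R^d$, where $\omega$ is the point assigned to the address of the last period of $w$. Otherwise let $\omega_w=0$. Define

$$\Psi_\emptyset=\mathrm{id},\qquad\Psi_{w\lambda}(x)=\Psi_w\big(\psi_\lambda(x+\omega_{w\lambda})\big),\qquad Q_w=\Psi_w(B_4).$$

By Lemma 1(a), $Q_{w\lambda}\subset Q_w$.

The linear part of $\Psi_w$ is $(t,z)\mapsto(\tau_wt+\rho_wM_wz,\rho_wz)$ for some matrix $M_w$. Appending a letter of index $i\ge1$ adds $(\tau_w/\rho_w)a$ to the $i$-th row of $M_w$, and a letter of index $0$ changes nothing. After $p$ complete periods, $\tau_w/\rho_w=(\sqrt d\,\varepsilon)^p\le2^{-p}$. So the rows of $M_w$ have norm at most $6$, and

$$\tfrac17\tau_w|x-x'|\le|\Psi_w(x)-\Psi_w(x')|\le7\rho_w|x-x'|. \tag{9}$$

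If $\lambda'\ne\lambda$, then $Q_{w\lambda}\subset\Psi_w\psi_\lambda(B_5)$, whereas $Q_{w\lambda'}$ does not meet $\Psi_w\psi_\lambda(B_7)$. Thus (9) gives

$$\operatorname{dist}(Q_w,Q_{w'})\ge\tfrac27\bar\tau^p\quad\text{for distinct words }w,w'\text{ of length }pn. \tag{10}$$

Fix a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $B_5$ and is supported in $B_6$. Consider the equations

$$U_w=\sum_\lambda\big[\chi\ell_\lambda+\eta\,U_{w\lambda}(\,\cdot-\omega_{w\lambda})\big]\circ\psi_\lambda^{-1}, \tag{11}$$

where $\lambda$ and $\eta$ belong to the step following $w$. We iterate (11), starting from the zero functions. The summands have disjoint supports and $23\eta\le1$. So the iteration converges uniformly to solutions $U_w$, supported in $B_4$, with $-23\le U_w\le0$. Put $U=U_\emptyset$. Explicitly,

$$U=\sum_{l\ge0}V_l,\qquad V_l=\sum_{w\text{ of length }l}\ \sum_\lambda\eta_w\,(\chi\ell_\lambda)\circ(\Psi_w\psi_\lambda)^{-1}.$$

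Each $V_l$ is a finite sum of smooth functions with disjoint supports. With $p=\lfloor l/n\rfloor$, (9) shows that its derivatives of order $j=0,1,2$ are $O(\bar\eta^p\bar\tau^{-jp})$. Interpolating and using (6), we get

$$\|V_l\|_{1,\alpha}=O\big(\bar\eta^p\bar\tau^{-(1+\alpha)p}\big)=O(2^{-p}).$$

Hence $U$ is of class $C^{1,\alpha}$.

*The set $X$.* Let $\mathbf P$ be as in the statement, with $c$ small. For $w=\lambda_1\dots\lambda_l$, put $P^w=(\cdots(P^{\lambda_1})\cdots)^{\lambda_l}$. The affine mapping $P\mapsto P^w$ depends only on the components $a$ of the letters, and its Lipschitz constant is $\rho_w/\eta_w$.

We define *admissible* words one period at a time. After an admissible word, the pair $(o,a)$ of the next letter will be prescribed, and $b$ will be free. The following properties will hold for every $p\ge0$.

(A) The pairs $(o,a)$ prescribed in period $p+1$ depend only on the prefix $v$ of length $n\lfloor\gamma p\rfloor$.

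(B) If $w$ is admissible of length $pn$ and $v$ is its prefix of length $n\lfloor\gamma p\rfloor$, then $|\mathbf P(x)^w|\le1$ for all $x\in Q_v$.

Property (B) holds for $p=0$. Suppose that $p$ periods have been defined, fix the prefix $v$, and let $x_v=\Psi_v(0)$. Proceed successively for $i=0,\dots,k$, and let $w$ denote the word built so far. Its pairs $(o,a)$ are determined by $v$. The lattices $\delta(o+\mathbb Z^d)$ together form $\frac\delta2\mathbb Z^d$. We may therefore prescribe the next pair, as a function of $v$, so that

$$\|a-\pi_i(\mathbf P(x_v)^w)\|_\infty\le\delta/4 .$$

For $x\in Q_v$, (7) and (9) give

$$|\mathbf P(x)^w-\mathbf P(x_v)^w|\le(\bar\rho/\bar\eta)^{p+1}\,28c\,\bar\rho^{\,\gamma p-1}\le28c/\bar\eta\le\theta\varepsilon/24,$$

provided that $c$ is small. Consequently, $P=\mathbf P(x)^w$ satisfies $\|a-\pi_i(P)\|_\infty\le\delta/3$.

We now follow the rows of this matrix through the period.

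- Step $0$ replaces $P_0$ by $(P_0-a)/\theta$, whose norm is at most $\sqrt d\,\varepsilon/3$. It leaves the other rows unchanged.
- Step $i\ge1$ replaces $P_i$ by $P_i-a=(\pi_i(P)-a)-P_0$, whose norm is at most $2\sqrt d\,\varepsilon/3$.
- Step $k$, in addition, divides all the rows by $\sqrt d\,\varepsilon$.

So every matrix occurring in the period has norm at most $1$. In particular $\|a\|\le3$, so the prescribed pairs do define letters. This proves (A) for $p$. It also proves (B) for $p+1$, because the cells $Q_v$ are nested. Moreover, we have shown the following.

(C) If $w\lambda$ is admissible and $x\in Q_{w\lambda}$, then $\lambda$ and $P=\mathbf P(x)^w$ satisfy (4).

Define the compact set

$$X=\bigcap_{l\ge0}\ \bigcup\{Q_w: w\text{ admissible of length }l\}.$$

*Proof of (2).* Let $\bar x\in X$, and let $w_l$ be the admissible word of length $l$ whose cell contains $\bar x$. Put $P=\mathbf P(\bar x)$ and $\bar x_l=\Psi_{w_l}^{-1}(\bar x)\in B_4$. Write $w_{l+1}=w_l\lambda$ and $\omega=\omega_{w_{l+1}}$. Since $\chi=1$ on $B_5$, (11) gives

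$$\big(U_{w_l}(\bar x_l),\bar x_l\big)=\Phi_\lambda\big(U_{w_{l+1}}(\bar x_{l+1}),\,\bar x_{l+1}+\omega\big).$$

In particular, $U_{w_l}(\bar x_l)\le-15$ for every $l$, and so $U(\bar x)\le-1$. For $x\in B_7$ set

$$G_l(x)=\sigma\big(F_{P^{w_l}}(U_{w_l}(x)-U_{w_l}(\bar x_l),\,x-\bar x_l)\big).$$

If $x=\psi_{\lambda'}(x')$ with $x'\in B_6$, then $\chi(x')\ell_{\lambda'}(x')\ge\ell_{\lambda'}(x')$. Hence

$$U_{w_l}(x)\ge\ell_{\lambda'}(x')+\eta\,U_{w_l\lambda'}(x'-\omega_{w_l\lambda'}).$$

As $\sigma$ is increasing in $y_0$, we obtain three alternatives.

(i) The point $x$ lies in none of the sets $\psi_{\lambda'}(B_6)$. Then $U_{w_l}(x)=0$ and $G_l(x)\ge15-11\ge\eta$.

(ii) It lies in $\psi_{\lambda'}(B_6)$ with $\lambda'\ne\lambda$. Then $G_l(x)\ge\eta$, by (C) and Lemma 1(c).

(iii) It equals $\psi_\lambda(x')$ with $x'\in B_6$. Then $x'-\omega\in B_7$ and $G_l(x)\ge\eta\,G_{l+1}(x'-\omega)$, by Lemma 1(b).

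Now take $x\in B_7\setminus\{\bar x\}$, and apply these alternatives successively to $\Psi_{w_l}^{-1}(x)$ for $l=0,1,\dots$ By (9), alternative (iii) cannot occur forever. Let $l$ be the first index at which (i) or (ii) occurs, and let $p=\lfloor l/n\rfloor$. Then

$$G_0(x)\ge\eta_{w_{l+1}}\ge\bar\eta^{p+1}\ge\bar\eta\,\bar\rho^{2p},\qquad|x-\bar x|\le77\bar\rho^p.$$

This proves (2) whenever $c\le\bar\eta/77^2$.

*The dimension of $X$.* Infinite admissible words correspond bijectively to sequences of addresses. Choosing the addresses independently and uniformly defines a probability measure $\mu$ on $X$.

Let $A$ be a closed set with $\operatorname{diam}A<\frac27\bar\tau^p$. By (10), it meets at most one cell $Q_v$ with $v$ admissible of length $pn$. This cell has mass $N^{-p}$.

Put $p^*=\lfloor p/\gamma\rfloor$. By (A), the word $v$ determines all the pairs $(o,a)$ in the first $p^*$ periods. Hence the $z$-component of a point of $X\cap Q_v$ has the form

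$$z_v+\sum_{j=p+1}^{p^*}\bar\rho^{\,j}\omega_j+\bar\rho^{\,p^*}\zeta,\qquad\|\zeta\|\le4.$$

Here $z_v$ depends only on $v$, and $\omega_j$ is the point assigned to the $j$-th address.

Suppose that the sequences $(\omega_j)$ of two such points first differ at an index $j<p^*$. Their distance is then at least

$$(13-4-8)\bar\rho^{\,j+1}\ge\bar\rho^{\,p^*}\ge\bar\tau^p>\operatorname{diam}A.$$

So $\omega_{p+1},\dots,\omega_{p^*-1}$ are constant on $A\cap X$. Each of them takes any given value with probability at most $\nu$. By independence and (8),

$$\mu(A)\le N^{-p}\nu^{p^*-p-1}\le\nu^{-2}\bar\tau^{ps_\varepsilon}.$$

Taking $p$ as large as possible gives $\mu(A)\le L(\operatorname{diam}A)^{s_\varepsilon}$ for a constant $L$. Since $s_\varepsilon>s$, the mass distribution principle yields $\mathcal H^s(X)>0$. ∎

## 4 The dimension of efficient sets

### 4.1 An upper bound

The next result is an elementary covering argument in the spirit of quantitative Sard theorems [20]. We include it to locate the threshold.

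**Theorem 1** *Let $0\le\alpha\le1$, and let $f:\mathbb R^m\to\mathbb R^n$ belong to $C^{1,\alpha}_{\rm loc}$. For almost every $T\in\mathcal L(\mathbb R^m,\mathbb R^n)$,*

$$\dim\mathrm{WE}(f-T)\le n-1+(1-\alpha)(m-n+1).$$

*Proof* For $\alpha=0$ the bound equals $m$, so assume $\alpha>0$. It suffices to consider $x$ in a fixed cube and $T$ in a fixed ball. For $\delta=2^{-p}$, divide the cube into $O(\delta^{-m})$ cubes $Q$ of side at most $\delta$, with centres $x_Q$. Take a $\delta^\alpha$-net $\Xi$ of the unit sphere of $\mathbb R^n$ with $O(\delta^{-\alpha(n-1)})$ points.

If $x\in\mathrm{WE}(f-T)$, then the range of $f'(x)-T$ misses $-\operatorname{int}D$, so it is orthogonal to some unit vector. Hence, if $Q$ meets $\mathrm{WE}(f-T)$, then

$$\|(f'(x_Q)-T)^\top\xi\|\le L\delta^\alpha\quad\text{for some }\xi\in\Xi, \tag{12}$$

with $L$ independent of $p$. For fixed $Q$ and $\xi$, this inequality defines a set of mappings $T$ of measure $O(\delta^{\alpha m})$.

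Thus the number $N_p(T)$ of cubes satisfying (12) has integral $O(\delta^{-m+\alpha(m-n+1)})$. For $s>m-\alpha(m-n+1)$, the series $\sum_p2^{-ps}N_p(T)$ therefore converges for almost every $T$. For these $T$, the part of $\mathrm{WE}(f-T)$ in the cube is $\mathcal H^s$-null. ∎

### 4.2 Lower bounds

Fix $\xi\in D^{s+}$ and $q\in\mathbb R^n$ with $\langle\xi,q\rangle=1$. We first translate Proposition 1 into a statement on proper efficiency.

**Lemma 2** *Let $A:\mathbb R^k\to\xi^\perp$ be a linear isomorphism. There is $\beta_0>0$ with the following property. If $0<\beta\le\beta_0$, and $s$ and $U$ are as in Proposition 1, then there is $r>0$ such that, whenever $[g]\le r$, the mapping*

$$F(x)=At+\beta U(x)q+g(x)$$

*admits a compact set $X\subset B_4\cap\mathrm{He}(F,B_7)$ with $\mathcal H^s(X)>0$ and $U\le-1$ on $X$.*

*Proof* The mapping $J(u,t)=\beta uq+At$ is an isomorphism of $\mathbb R^n$, with inverse

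$$J^{-1}v=\big(\langle\xi,v\rangle/\beta,\ A^{-1}(v-\langle\xi,v\rangle q)\big).$$

The function $\langle\xi,\cdot\rangle$ has a positive minimum on the unit vectors of $D$. So, for small $\beta_0$, we have $\sigma(-J^{-1}v)<0$ on $D\setminus\{0\}$. By compactness, the same is true for all isomorphisms close to $J$.

For $x\in B_7$ define

$$J_x(u,t)=J(u,t)+\partial_tg(x)t,\qquad\mathbf P(x)=-J_x^{-1}\partial_zg(x).$$

If $r$ is small, then $J_x$ is close to $J$ and $\mathbf P$ satisfies the hypotheses of Proposition 1. Let $X$ be the resulting set. For $\bar x\in X$ and $x\in B_7$, Taylor's formula gives

$$J_{\bar x}^{-1}\big(F(x)-F(\bar x)\big)=F_{\mathbf P(\bar x)}\big(U(x)-U(\bar x),x-\bar x\big)+O(r|x-\bar x|^2).$$

By (2), the value of $\sigma$ at this vector is positive when $x\ne\bar x$ and $r$ is small. Hence $\bar x$ is proper efficient on $B_7$, with the dilating cone $\{v:\sigma(-J_{\bar x}^{-1}v)\le0\}$. ∎

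We can now prove the main result. It places no smallness condition on the perturbation.

**Theorem 2** *Let $m\ge n\ge2$ and $0\le\alpha<1$. There is a mapping $f:\mathbb R^m\to\mathbb R^n$ in $C^{1,\alpha}_{\rm loc}$ such that*

$$\dim\mathrm{He}(f+g)\ge s_*>n-1$$

*for every $g:\mathbb R^m\to\mathbb R^n$ with bounded Lipschitz derivative. In particular, this holds for every linear $g$.*

*Proof* Fix $A$ and $\beta$ as in Lemma 2, and take $s_l\uparrow s_*$. Let $U_l$ and $r_l$ be the corresponding functions and radii. Choose $\Lambda_l\ge\max\{l/r_l,\,l^2/\beta\}$, and put

$$F_l(x)=\Lambda_l\big(At+\beta U_l(x)q\big),\qquad x_l=(30l,0,\dots,0).$$

Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. We require that $\chi_1$ equal $1$ on $B_7$ and be supported in $B_8$, and that $\chi_2$ equal $1$ on $B_8$ and be supported in $B_9$. Define

$$f(x)=\|x\|^2q+\sum_{l\ge1}\Big(\chi_1(x-x_l)\big(F_l(x-x_l)-\|x\|^2q\big)+\chi_2(x-x_l)v_l\Big),$$

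where the vectors $v_l\in\xi^\perp$ are chosen as follows. The number $b_l=\sup_{x_l+B_8}\|f-v_l\|$ does not depend on these vectors. Since $\xi^\perp\ne\{0\}$, we can require

$$\|v_{l+1}\|\ge2\|v_l\|,\qquad\|v_l\|\ge l\,(l+b_1+\dots+b_l). \tag{13}$$

The sum defining $f$ is locally finite, so $f\in C^{1,\alpha}_{\rm loc}$.

Let $[g]<\infty$ and $l\ge[g]$. Apply Lemma 2 to the perturbation $\Lambda_l^{-1}g(x_l+\cdot)$. We obtain a set

$$X_l\subset(x_l+B_4)\cap\mathrm{He}(f+g,\,x_l+B_7)$$

such that $\mathcal H^{s_l}(X_l)>0$ and $\langle\xi,f\rangle\le-l^2$ on $X_l$. It suffices to show that $X_l\subset\mathrm{He}(f+g)$ for all large $l$.

Choose $c_1>0$ so that $D_1=\{v:\langle\xi,v\rangle\ge c_1\|v\|\}$ is a dilating cone. For $\bar x\in X_l$ and $x\notin x_l+B_7$, put

$$v=(f+g)(x)-(f+g)(\bar x).$$

We claim that $v\notin-D_1$ when $l$ is large. Below, $L$ denotes a constant independent of $l$, $x$ and $\bar x$.

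Suppose first that $x$ lies in none of the sets $x_j+B_8$ with $j\neq l$. We have

$$\langle\xi,v\rangle\ge\langle\xi,f(x)\rangle+l^2-L(\|x\|+l).$$

If $x\in x_l+B_8$, then $\langle\xi,f(x)\rangle\ge0$ and $\|x\|=O(l)$. Otherwise $\langle\xi,f(x)\rangle=\|x\|^2$. In both cases $\langle\xi,v\rangle>0$ for large $l$, uniformly in $x$ and $\bar x$.

Suppose now that $x\in x_j+B_8$ with $j\ne l$, and let $i=\max\{j,l\}$. By (13),

$$\|v-(v_j-v_l)\|\le b_j+b_l+Li\le\frac{1+L}{i}\|v_i\|\le\frac{2(1+L)}{l}\|v_j-v_l\|.$$

The vector $v_j-v_l$ is nonzero and belongs to $\xi^\perp$. Hence $|\langle\xi,v\rangle|<c_1\|v\|$ for large $l$, uniformly in $j$, $x$ and $\bar x$. This proves the claim and the theorem. ∎

The next theorem shows that the phenomenon also occurs arbitrarily near ordinary smooth problems.

**Theorem 3** *Let $m\ge n\ge2$, $0\le\alpha<1$ and $0<s<s_*$. Let $f_0:\mathbb R^m\to\mathbb R^n$ be of class $C^2$, and suppose that*

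$$\liminf_{\|x\|\to\infty}\frac{\langle\xi,f_0(x)\rangle}{\|x\|}>0\quad\text{for some }\xi\in D^{s+}. \tag{14}$$

*For every $\delta>0$ there exist a mapping $f$ and a number $r>0$ such that $f-f_0$ has compact support, $\|f-f_0\|_{1,\alpha}<\delta$, and*

$$\mathcal H^s\big(\mathrm{He}(f+g)\big)>0\quad\text{whenever }[g]\le r.$$

*Proof* By (14), $\langle\xi,f_0\rangle$ has a global minimizer. After translations, we may assume that it is $0$ and that $f_0(0)=0$. Then $\langle\xi,f_0\rangle\ge0$, and the range of $f_0'(0)$ lies in $\xi^\perp$.

For $R>0$ and a linear mapping $A_0:\mathbb R^m\to\xi^\perp$, put

$$f_1(x)=f_0(x)+\chi(x/R)\big(A_0x-f_0(x)\big),$$

with $\chi$ as in Section 3.2. If $A_0=f_0'(0)$, then $\|f_1-f_0\|_{1,\alpha}=O(R^{1-\alpha})$ as $R\to0$. Fix a small $R$, and then choose $A_0$ onto $\xi^\perp$ and so close to $f_0'(0)$ that $\|f_1-f_0\|_{1,\alpha}<\delta/2$.

We have $f_1=A_0$ near $0$, and

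$$\langle\xi,f_1(x)\rangle=\big(1-\chi(x/R)\big)\langle\xi,f_0(x)\rangle\ge0.$$

After a linear change of variables, $f_1(x)=At$ on $B_7$ for an isomorphism $A:\mathbb R^k\to\xi^\perp$. This change alters norms and Hausdorff measures only by fixed factors.

Take $U$ from Proposition 1 and set $f=f_1+\beta Uq$. Here $\beta\le\beta_0$ is chosen so small that $\|f-f_0\|_{1,\alpha}<\delta$ in the original variables. For $[g]\le r$, let $X\subset\mathrm{He}(f+g,B_7)$ be given by Lemma 2.

The continuous function $\langle\xi,f_1\rangle+\beta$ is positive. By (14), it is bounded below by $c_2(1+|x|)$ for some $c_2>0$. Thus, for $\bar x\in X$ and $x\notin B_7$,

$$\langle\xi,(f+g)(x)-(f+g)(\bar x)\rangle\ge c_2(1+|x|)-Lr(4+|x|),$$

with $L$ independent of $g$. The right-hand side is positive once $r$ is small enough. The half-space $\{v:\langle\xi,v\rangle\ge0\}$ is a dilating cone, so $X\subset\mathrm{He}(f+g)$. ∎

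**Corollary 1** *Let $m\ge n\ge2$ and $0\le\alpha\le1$. The following statements are equivalent.*

*(a) $\alpha=1$.*

*(b) For every $f\in C^{1,\alpha}_{\rm loc}$, almost every linear $T$ satisfies $\dim\mathrm{WE}(f-T)\le n-1$.*

*(c) For every $f\in C^{1,\alpha}_{\rm loc}$, at least one linear $T$ satisfies $\dim\mathrm{He}(f-T)\le n-1$.*

*Proof* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). By Theorem 2, (c) implies (a). ∎

*Example 1* Let $D=\mathbb R^2_+$ and $f_0(x)=(\|x-a\|^2,\|x-b\|^2)$ with $a\ne b$. Every small linear perturbation of $f_0$ has a segment as its efficient set. For $\alpha=0$, (1) gives $s_*=5/4$ if $m=2$, and $s_*=4/3$ if $m\ge3$. By Theorem 3, an arbitrarily $C^1$-small change of $f_0$ raises the dimension above $1.24$ and $1.33$, respectively. These bounds survive all further perturbations $g$ with $[g]$ sufficiently small.

*Remark 1* The excess dimension is not caused by ties. The strict inequalities in the proofs show that each solution we construct is the only point with its objective value. Also, since $s_*>n-1$, the efficient sets in Theorem 2 cannot be covered by countably many Lipschitz families with $n-1$ parameters.

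## 5 The graph of the subdifferential

Following [3] and [9, Remark 14], put

$$\partial^{\mathrm E}f(x)=\{T\in\mathcal L(\mathbb R^m,\mathbb R^n):x\in\mathrm E(f-T)\},$$

and define $\partial^{\mathrm{WE}}f$ and $\partial^{\mathrm{He}}f$ in the same way. Their graphs are subsets of $\mathbb R^m\times\mathbb R^{mn}$. The natural vector counterpart of Minty's bound is $mn+n-1$, which equals $m$ for $n=1$.

**Corollary 2** *Let $m\ge n\ge2$. The following statements hold.*

*(a) If $f\in C^{1,1}_{\rm loc}$, then $\dim\operatorname{gr}\partial^{\mathrm{WE}}f\le mn+n-1$.*

*(b) For each $\alpha\in[0,1)$ there is $f\in C^{1,\alpha}_{\rm loc}$ with $\dim\operatorname{gr}\partial^{\mathrm{He}}f\ge mn+s_*>mn+n-1$.*

*Proof* (a) Use (12) with $\alpha=1$. There are $O(\delta^{-m-(n-1)})$ pairs $(Q,\xi)$. For each of them, the relevant mappings $T$ lie within $O(\delta)$ of an affine subspace of dimension $mn-m$. Thus every bounded part of the graph is covered by $O(\delta^{-(mn+n-1)})$ cubes of side $\delta$.

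(b) Take $f$ from Theorem 2, and let $0<s<s_*$. The fibre of the graph over each $T$ is $\mathrm{He}(f-T)$, which has positive $\mathcal H^s$ measure. By Eilenberg's inequality, the graph has positive $\mathcal H^{mn+s}$ measure. ∎

*Remark 2* Let $\emptyset\ne C\subset D\setminus\{0\}$, and let $h$ be any error function in the sense of [9]. Every efficient solution is then $(C,h)$-quasi efficient. Hence the lower bounds of Theorems 2 and 3 hold for the corresponding quasi efficient sets, and that of Corollary 2(b) holds for $\partial^{\mathrm E}_{C,h}f$. They are not an effect of the error term, since they concern exact solutions.

## 6 Conclusions

For $m\ge n\ge2$, we have identified $C^{1,1}$ as the exact regularity in the Hölder scale under which generic linear perturbations always have efficient sets of dimension at most $n-1$. Below this threshold, the excess dimension can survive every perturbation with bounded Lipschitz derivative. Consequently, Minty's bound on the dimension of the classical subdifferential does not extend to the efficient, weak or proper subdifferentials of nonconvex $C^{1,\alpha}$ mappings with $\alpha<1$.

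For $\alpha<1$, the largest dimension that persists on a set of linear perturbations of positive measure lies between $s_*$ and $n-1+(1-\alpha)(m-n+1)$. Its exact value is not determined here.
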